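\documentclass{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}

\begin{document}
\hrule\hrule\hrule
\vspace{0.3cm}
\begin{center}
{\bf SHARP HIGH-FREQUENCY ENTROPIC UNCERTAINTY PRINCIPLE\\ FOR COMPACT SEMISIMPLE LIE GROUPS}\\
\vspace{0.3cm}
\hrule\hrule\hrule
\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}
\hrule\hrule
\vspace{0.5cm}

\noindent\textbf{Abstract}: In 1975, Beckner [\textit{Ann. of Math.}] and Bia{\l}ynicki-Birula and Mycielski [\textit{Comm. Math. Phys.}] showed that position and momentum entropies on $\R^n$ add up to at least $n\log(e/2)$. On a compact group the corresponding sum can be zero. We prove that the Euclidean gain returns at high frequency on every compact connected semisimple Lie group. Along weakly null sequences of unit vectors with finite Fourier entropy, the least possible lower limit of the sum is $m\log(e/2)$, where $m$ is the least codimension of a proper closed subgroup. We derive this by showing that the essential norm of the Fourier transform from $\cL^p$ to $\ell^{p'}$, $1<p<2$, is the $m$-th power of the Babenko-Beckner constant. We also determine the local Hausdorff-Young constant of every compact connected Lie group, which answers a question of Cowling, Martini, M\"uller and Parcet. Applications to the Peter-Weyl basis and to spheres are given.
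\vspace{0.3cm}
\hrule\hrule

\section{Introduction}
Let $G$ be a compact group with Haar probability measure. Let $\wh G$ be its unitary dual, $d_\pi$ the dimension of $\pi\in\wh G$, and $\wh f(\pi)\coloneqq\int_Gf(x)\pi(x)^*\,dx$. The \textbf{position entropy} and the \textbf{Fourier entropy} of a unit vector $f\in\cL^2(G)$ are
\begin{align*}
S(f)\coloneqq-\int_G|f|^2\log|f|^2\,dx\le0,\qquad
\wh S(f)\coloneqq-\sum_{\pi\in\wh G}d_\pi\tr\left(|\wh f(\pi)|^2\log|\wh f(\pi)|^2\right)\ge0.
\end{align*}
The numbers $\varrho_\pi(f)\coloneqq d_\pi\tr|\wh f(\pi)|^2$ add up to one. We write $S_{PW}(f)$ for the Shannon entropy of $f$ in a Peter-Weyl basis $\{\sqrt{d_\pi}\pi_{i,j}\}$. The model for lower bounds on such entropies is the following result of 1975, in which $\wh f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx$.

\begin{theorem}\cite{BECKNER,BBM} (\textbf{Euclidean Entropic Uncertainty Principle})\label{EU}
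Every Schwartz function $f$ on $\R^n$ with $\|f\|_2=1$ satisfies
\begin{align*}
-\int_{\R^n}|f|^2\log|f|^2-\int_{\R^n}|\wh f|^2\log|\wh f|^2\ge n\log\frac e2.
\end{align*}
\end{theorem}

In 2002, Krishna and Parthasarathy extended the inequality of Maassen and Uffink \cite{MU} to general measurements and applied it to groups.

\begin{theorem}\cite{KP} (\textbf{Krishna-Parthasarathy Principle for Finite Groups})\label{KPG}
If $G$ is finite and $\|f\|_2=1$, then $S(f)+S_{PW}(f)+\log\max_\pi d_\pi\ge0$.
\end{theorem}

In 2024, Mahesh Krishna \cite{MK} carried their inequality over to continuous operator-valued frames on finite measure spaces, with compact groups as the intended application. These bounds depend on the largest overlap between two measurements. For position and the Peter-Weyl basis, that overlap is infinite as soon as the $d_\pi$ are unbounded. A substitute comes from the Hausdorff-Young inequality of Kunze \cite{KUNZE},
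\begin{align}\label{HY}
\|\wh f\|_q\coloneqq\Big(\sum_{\pi\in\wh G}d_\pi\tr|\wh f(\pi)|^q\Big)^{1/q}\le\|f\|_p,\qquad 1<p<2,\quad\frac1p+\frac1q=1.
\end{align}

\begin{theorem}\cite{CK} (\textbf{Entropic Uncertainty Principle for Compact Groups})\label{CG}
If $G$ is compact, $\|f\|_2=1$ and $\wh S(f)<\infty$, then $S(f)+\wh S(f)\ge0$.
\end{theorem}

Constant functions give equality in (\ref{HY}) and in Theorem \ref{CG}. In contrast, Theorem \ref{EU} comes from the fact that the best Hausdorff-Young constant of $\R^n$ is $B_p^n$, where
\begin{align*}
B_p\coloneqq\left(p^{1/p}q^{-1/q}\right)^{1/2}<1.
\end{align*}
In 2026, Qiu and Xiong \cite{QX} found the best constants for Heisenberg groups and the affine group, and Wu and Yang \cite{WY} found them for completely solvable groups and for connected semisimple groups with finite centre. These are global constants, and the global constant of a compact group is $1$. The closest result for compact groups dates from 2019.

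\begin{theorem}\cite{CMMP} (\textbf{Local Central Hausdorff-Young Inequality})\label{CM}
Let $G$ be a compact connected Lie group. The best constant in (\ref{HY}) for central functions supported in a neighbourhood of the identity tends to $B_p^{\dim G}$ as the neighbourhood shrinks. If $q$ is an even integer, the same holds without centrality.
\end{theorem}

These results leave two questions.
\begin{enumerate}
\item Does the gain in Theorem \ref{EU} return on a compact group when $f$ has little mass at low frequencies? If so, which number takes the place of $n$?
\item Does Theorem \ref{CM} hold without centrality for all $1<p<2$?
\end{enumerate}
The second is asked in \cite{CMMP}. Concerning the first, Youn \cite{YOUN} showed that on semisimple groups the gain from localizing in frequency stays bounded.

Theorem \ref{LOCAL} answers the second question affirmatively. Theorem \ref{MAIN} answers the first for compact connected semisimple Lie groups. For weakly null sequences of unit vectors with finite Fourier entropy, it gives the sharp inequality
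\begin{align*}
\liminf_{j\to\infty}\left(S(f_j)+\wh S(f_j)\right)\ge m\log\frac e2,\qquad m\coloneqq\min\{\dim G/H: H\subsetneq G\text{ is a closed subgroup}\}.
\end{align*}
Thus the relevant number is not the dimension of $G$. It is $2$ for $SU(2)$, $n-1$ for $SO(n)$ with $n\ge5$, and $112$ for $E_8$. The entropic inequality follows from Theorem \ref{ESS}, which says that the high-frequency constant in (\ref{HY}) is $B_p^m$. We prove both for quotients $G/K$ with $K$ connected.

The same integer appears in Machado's solution \cite{MACHADO} of the Breuillard-Green conjecture on the doubling of small sets, settled earlier for $SO(3)$ by Jing, Tran and Zhang \cite{JTZ}. We borrow Machado's plan: a local inequality, then an inequality near subgroups, then an inverse theorem. His first two steps use optimal transport and double counting, which do not see oscillation. We use approximate characters and an analytic family of multipliers instead. The local step is an induction on scales, an approach suggested in \cite{CMMP} by analogy with \cite{BBBCF}.

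\section{Heat Kernels and Matrix-Valued Beckner Inequality}
From now on, $G$ is a compact connected Lie group of dimension $n\ge1$, with a bi-invariant Riemannian metric of volume one. We identify its Lie algebra $\mathfrak g$ isometrically with $\R^n$. The open ball of radius $r$ about the identity $e$ is $U_r$, the Haar measure of $A$ is $|A|$, and $\lambda_\pi$ is the eigenvalue of $-\Delta$ on the coefficients of $\pi$. Always $1<p<2$ and $1/p+1/q=1$. Positive constants $c,C$ may change from line to line.

The norm in (\ref{HY}) defines $\ell^r(\wh G)$ for $1\le r<\infty$, and $\|\wh f\|_\infty\coloneqq\sup_\pi\|\wh f(\pi)\|$. These norms do not change when $f$ is translated. The Fourier algebra $A(G)$ \cite{EYMARD}, with norm $\|\phi\|_A\coloneqq\|\wh\phi\|_1$, is a Banach algebra under pointwise multiplication. We have $\|\langle\sigma(\cdot)a,b\rangle\|_A\le\|a\|\|b\|$ for every unitary representation $\sigma$, and
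\begin{align}\label{MULT}
\|\wh{\phi f}\|_r\le\|\phi\|_A\|\wh f\|_r,\qquad2\le r\le\infty.
\end{align}
Here $r=2$ is clear, $r=\infty$ is dual to the algebra property, and the other cases follow by interpolation. We recall the interpolation theorem in the form we use.

\begin{theorem}\cite{STEIN,BL,PX} (\textbf{Stein Interpolation Theorem})\label{ST}
Let $\Omega$ be a finite measure space. For $0\le\operatorname{Re}z\le1$, let $T_z$ be a linear map into $\ell^\infty(\wh G)$, defined on the simple functions $F$ on $\Omega$ whose values are finitely supported elements of $\ell^\infty(\wh G)$. Suppose that each matrix entry of $T_zF$ is bounded and continuous on the strip and analytic inside, and that
\begin{align*}
\|T_zF\|_{c_j}\le M_j\|F\|_{\cL^{a_j}(\Omega,\ell^{b_j}(\wh G))},\qquad\operatorname{Re}z=j\in\{0,1\},
\end{align*}
with all exponents in $[1,\infty]$. Then for $0<\theta<1$, $T_\theta$ satisfies the same inequality with constant $M_0^{1-\theta}M_1^\theta$ and exponents $a_\theta,b_\theta,c_\theta$, where $1/a_\theta=(1-\theta)/a_0+\theta/a_1$ and likewise for $b_\theta,c_\theta$. The same holds for maps defined on scalar simple functions.
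\end{theorem}

Heat kernels will serve both as windows and as examples.

\begin{lemma}\label{HEAT}
Let $H$ be a closed subgroup of $G$ with $k\coloneqq\dim G/H\ge1$. Let $P_\pi$ be the projection onto the $H$-fixed vectors of $\pi$, and let
\begin{align*}
h_t(x)\coloneqq\sum_{\pi\in\wh G}d_\pi e^{-t\lambda_\pi}\tr(P_\pi\pi(x))
\end{align*}
be the heat kernel of $G/H$. As $t\to0$ the following hold.
\begin{enumerate}[\upshape(i)]
\item $\|h_t\|_r\to\infty$ for $1<r<\infty$, and $h_t$ stays bounded outside each neighbourhood of $H$.
\item $\|\wh h_t\|_q/\|h_t\|_p\to B_p^k$ and $\|h_t\|_q/\|\wh h_t\|_p\to B_p^k$.
\item For $f_t\coloneqq h_t/\|h_t\|_2$, we have $S(f_t)+\wh S(f_t)\to k\log(e/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescaling the metric only rescales $t$, so assume that $G/H$ has volume one. Put $\gamma_t(x)\coloneqq(4\pi t)^{-k/2}e^{-|x|^2/4t}$. In normal coordinates near the base point, the short-time expansion \cite[Chapter 2]{BGV} gives
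\begin{align}\label{MP}
h_t=\gamma_t(x)\left(1+O(t+|x|)\right)+O(1),
\end{align}
and $h_t=O(1)$ elsewhere. Also $\|\wh h_t\|_r^r=h_{rt}(e)$. Hence for $0<s<1$,
\begin{align*}
\log\|h_t\|_{1/s}+\frac{k(1-s)}2\log(4\pi t)\to\frac k2s\log s,\qquad
\log\|\wh h_t\|_{1/s}+\frac{ks}2\log(4\pi t)\to\frac k2s\log s.
\end{align*}
This proves (i) and (ii). The left sides are convex in $s$, so their derivatives also converge. At $s=1/2$ the two derivatives add up to $S(f_t)+\wh S(f_t)$, which gives (iii).
\end{proof}

The next lemma is Beckner's inequality for matrix-valued functions. Its proof uses a heat flow of the kind introduced by Janson \cite{JANSON}, and noncommutative flows were used by Qiu and Xiong \cite{QX}. We claim no novelty for the lemma, and prove it because we need this precise form.

\begin{lemma}\label{MB}
If $F$ is a smooth compactly supported function from $\R^n$ to the complex $N\times N$ matrices, then
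\begin{align*}
\left(\int_{\R^n}\tr|\wh F(\xi)|^q\,d\xi\right)^{1/q}\le B_p^n\left(\int_{\R^n}\left(\tr|F(y)|^q\right)^{p/q}\,dy\right)^{1/p}.
\end{align*}
\end{lemma}
\begin{proof}
Write $\tr|X|^q=\frac12\tr|\widetilde X|^q$ with $\widetilde X=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. By the divided difference formula \cite[Section V.3]{BHATIA}, this is a $C^2$ function of $X$. At $X=\operatorname{diag}(a_j)\ge0$, its second derivative in the direction $Y=Y'+iY''$, with $Y',Y''$ Hermitian, is
\begin{align*}
q\sum_{j,k}\left(\alpha_{jk}|Y'_{jk}|^2+\beta_{jk}|Y''_{jk}|^2\right),\qquad
\alpha_{jk}=\frac{a_j^{q-1}-a_k^{q-1}}{a_j-a_k},\quad\beta_{jk}=\frac{a_j^{q-1}+a_k^{q-1}}{a_j+a_k},
\end{align*}
where the quotients are extended by continuity. If $a_j/a_k=e^{2s}$, then $\alpha_{jk}/\beta_{jk}=\tanh((q-1)s)/\tanh s$. Therefore $\beta_{jk}\le\alpha_{jk}\le(q-1)\beta_{jk}$. So the second derivative in the direction $iY$ is at most $q-1$ times that in the direction $Y$. By the singular value decomposition this holds at every $X$.

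For matrix-valued Schwartz functions $X\ne0$, $Y$, $Z$, put
\begin{align*}
\Gamma(X)=\|X\|^q\coloneqq\int\tr|X(\xi)|^q\,d\xi,\qquad\ell(Y)\coloneqq\frac{\Gamma'(X)[Y]}{q\Gamma(X)},\qquad Q(Y,Z)\coloneqq\frac{\Gamma''(X)[Y,Z]}{q\Gamma(X)},
\end{align*}
and $Q(Y)\coloneqq Q(Y,Y)$. We have shown that $Q(iY)\le(q-1)Q(Y)$. Differentiating the identity $\Gamma'(zX)[zY]=|z|^q\Gamma'(X)[Y]$ at $z=1$ gives $Q(X,Y)=(q-1)\ell(Y)$ and $Q(iX,iY)=\ell(Y)$. Since $\ell(X)=1$, the function $Y^\circ\coloneqq Y-\ell(Y)X$ satisfies
\begin{align*}
Q(Y^\circ)=Q(Y)-(q-1)\ell(Y)^2,\qquad Q(iY^\circ)=Q(iY)-\ell(Y)^2.
\end{align*}

Assume $F\neq0$. For $u\in\R^n$ and $t\ge0$, let $X(u,t)$ be the Fourier transform of $F(x)e^{u\cdot x-t|x|^2/2}$, so that $\partial_tX=-\frac12\Delta_uX$. With $\partial_j=\partial/\partial u_j$, put
\begin{align*}
Y_j\coloneqq\partial_jX,\qquad\ell_j\coloneqq\ell(Y_j),\qquad r_j\coloneqq Q(iY_j^\circ),\qquad s_j\coloneqq Q(Y_j^\circ)\ge(p-1)r_j.
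\end{align*}
An imaginary shift of $u$ only translates $X$ and so preserves $\Gamma(X)$. Differentiating this fact twice gives $\ell(\partial_j^2X)=Q(iY_j)=r_j+\ell_j^2$. Hence $\psi\coloneqq\log\|X\|$ satisfies
\begin{align*}
\partial_j\psi=\ell_j,\qquad\partial_j^2\psi=\ell(\partial_j^2X)+Q(Y_j)-q\ell_j^2=r_j+s_j,\qquad\partial_t\psi=-\frac12\sum_j(r_j+\ell_j^2).
\end{align*}
For $W\coloneqq\|X\|^p=e^{p\psi}$ we obtain
\begin{align*}
\partial_tW+\frac1{2p}\Delta_uW=\frac W2\sum_j\left(s_j-(p-1)r_j\right)\ge0.
\end{align*}
As $F$ has compact support, each derivative of $X$ in $(u,t)$ is the convolution of $X$ with a fixed scalar Schwartz function. So $W$ and its derivatives of order at most two are $O(W)=O(e^{C|u|})$. Integration by parts now shows that
\begin{align*}
J(t)\coloneqq(2\pi t/p)^{-n/2}\int W(u,t)e^{-p|u|^2/2t}\,du
\end{align*}
is nondecreasing, with $J(0+)=\|\wh F\|^p$.

Put $g(x)\coloneqq e^{-t|x|^2/2}$. The substitution $u=ty$ gives $J(t)=\|g\|_p^{-p}\int\|(Fg(\cdot-y))^{\wedge}\|^p\,dy$. Split $F=F(y)+(F-F(y))$. Use $\|\wh g\|_q=B_p^n\|g\|_p$ for the first term and the scalar Hausdorff-Young inequality, entry by entry, for the second. Then
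\begin{align*}
J(t)^{1/p}\le B_p^n\left(\int\left(\tr|F(y)|^q\right)^{p/q}dy\right)^{1/p}+C_N\left(\int\frac{g(x)^p}{\|g\|_p^p}\|F(\cdot+x)-F\|_p^p\,dx\right)^{1/p}.
\end{align*}
The last term tends to zero as $t\to\infty$.
\end{proof}

\section{Local Hausdorff-Young Inequality}
A compact Lie group may have no nontrivial characters. Nevertheless, on a ball of radius $\delta$, plane waves of frequency much smaller than $\delta^{-2}$ act almost like characters. Fix a smooth even function $0\le\zeta\le1$ on $\R^n$ which equals $1$ for $|x|\le1$ and has compact support in $\{|x|<2\}$.

\begin{lemma}\label{CHAR}
For all small $\delta>0$ and all $\xi\in\R^n$, there is $\omega\in A(G)$ such that
\begin{align*}
\omega(\exp x)=e^{2\pi i\xi\cdot x}\quad\text{for }|x|\le\delta,\qquad\|\omega\|_A\le e^{C(1+|\xi|)\delta^2}.
\end{align*}
The constant $C$ does not depend on $\delta$ or $\xi$.
\end{lemma}
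\begin{proof}
Let $\sigma$ be the direct sum of a faithful finite dimensional unitary representation and its conjugate, and let $D$ be its dimension. The map $x\mapsto-i\,d\sigma(x)$ is injective, and its values are traceless Hermitian matrices. So there are traceless Hermitian matrices $R_\eta$, linear in $\eta\in\R^n$, with $\tr(R_\eta\,d\sigma(x))=2\pi i\eta\cdot x$. For $|\eta|\le c$, the matrix $I/D+R_\eta$ is positive with trace one. Hence $\phi_\eta\coloneqq\tr((I/D+R_\eta)\sigma(\cdot))$ has $\|\phi_\eta\|_A\le1$. Near $x=0$,
\begin{align*}
\phi_\eta(\exp x)=e^{2\pi i\eta\cdot x-r_\eta(x)},
\end{align*}
where $r_\eta$ is smooth and $r_\eta(x)=O(|x|^2)$, with all bounds uniform in $|\eta|\le c$.

Define $s_\eta(\exp x)\coloneqq\zeta(x/\delta)r_\eta(x)$ on $U_{2\delta}$, and $s_\eta\coloneqq0$ elsewhere. Its derivatives of order $j$ are $O(\delta^{2-j})$. The Cauchy-Schwarz inequality and Weyl's bound $\sum_{\lambda_\pi\le R}d_\pi^2\le C(1+R)^{n/2}$ give
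\begin{align*}
\|s_\eta\|_A\le\Big(\sum_\pi d_\pi^2(1+\delta^2\lambda_\pi)^{-2n}\Big)^{1/2}\|(1-\delta^2\Delta)^ns_\eta\|_2\le C\delta^{-n/2}\delta^{2+n/2}=C\delta^2.
\end{align*}
Take $k\coloneqq\lfloor|\xi|/c\rfloor+1$, $\eta\coloneqq\xi/k$ and $\omega\coloneqq\phi_\eta^k\,e^{ks_\eta}$.
\end{proof}

\begin{theorem}(\textbf{Sharp Local Hausdorff-Young Inequality})\label{LOCAL}
Let $G$ be a compact connected Lie group of dimension $n\geq 1$ and let $1<p<2$. For every $\varepsilon>0$ there is $\delta>0$ such that
\begin{align*}
\|\wh f\|_q\le(B_p^n+\varepsilon)\|f\|_p
\end{align*}
for all $f\in\cL^p(G)$ supported in a ball of radius $\delta$. The constant $B_p^n$ cannot be lowered.
\end{theorem}
\begin{proof}
Sharpness is known \cite{CMMP}, and also follows by truncating the heat kernel in Lemma \ref{HEAT} with $H=\{e\}$. For the inequality, fix $b\in(B_p^n,1)$. We find $\delta_0>0$ such that for all integers $j\ge0$, all $\delta\le\delta_0$ and all smooth $f$ supported in a ball of radius $\delta$,
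\begin{align}\label{IND}
\|\wh f\|_q\le b(1+\delta^{1/5})\|f\|_p+2^{-j}\delta^{5/4}\|\nabla f\|_p.
\end{align}
Letting $j\to\infty$ and using density then proves the theorem. By translation we may assume that the ball is $U_\delta$.

\textit{Step 1: Passing to a smaller scale.} Put $t\coloneqq\delta^3$ and $\delta'\coloneqq\delta^{7/5}$. Let $\gamma$ and $w$ be the positive multiples of $e^{-|x|^2/4t}$ and of $e^{-|x|^2/4t}\zeta(4x/\delta')$ which have norm one in $\cL^p(\R^n)$. Since $\delta'/\sqrt t=\delta^{-1/10}$, we have $\|w-\gamma\|_p=O(\delta)$ and $\|\nabla w\|_p=O(\delta^{-3/2})$.

For $|y|\le2\delta$, define $w_y(\exp x)\coloneqq w(x-y)$ on $U_{3\delta}$ and $w_y\coloneqq0$ elsewhere, and put $f_y\coloneqq fw_y$. For other $y$ put $f_y\coloneqq0$. Each $f_y$ is smooth and supported in a ball of radius $\delta'$. Moreover
\begin{align}\label{PIECES}
\int\|f_y\|_p^p\,dy=\|f\|_p^p,\qquad\left(\int\|\nabla f_y\|_p^p\,dy\right)^{1/p}\le\|\nabla f\|_p+C\delta^{-3/2}\|f\|_p.
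\end{align}
Write $e_\xi(\exp x)\coloneqq e^{-2\pi i\xi\cdot x}$ on $U_\delta$. Then $\int f_ye^{-2\pi i\xi\cdot y}\,dy=\wh w(\xi)\,e_\xi f$. Apply Lemma \ref{MB} to $F(y)\coloneqq\bigoplus_\pi\wh{f_y}(\pi)\otimes I_{d_\pi}$, with $\pi$ in a finite set, and let this set increase to $\wh G$. We get
\begin{align*}
\left(\int|\wh w(\xi)|^q\,\|\wh{e_\xi f}\|_q^q\,d\xi\right)^{1/q}\le B_p^n\left(\int\|\wh{f_y}\|_q^p\,dy\right)^{1/p}.
\end{align*}
By Lemma \ref{CHAR} and (\ref{MULT}), $\|\wh{e_\xi f}\|_q\ge e^{-C(1+|\xi|)\delta^2}\|\wh f\|_q$. The Gaussian $\wh\gamma$ has width comparable to $\delta^{-3/2}$, so
\begin{align*}
\big\|e^{-C(1+|\xi|)\delta^2}\wh w\big\|_q\ge\|\wh\gamma\|_q-C\delta^2\|(1+|\xi|)\wh\gamma\|_q-\|w-\gamma\|_p\ge B_p^n-C\delta^{1/2}.
\end{align*}
The two factors $B_p^n$ cancel, and we are left with
\begin{align}\label{STEP}
\|\wh f\|_q\le(1+C\delta^{1/2})\left(\int\|\wh{f_y}\|_q^p\,dy\right)^{1/p}.
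\end{align}

\textit{Step 2: The case $j=0$.} For $|y|\le2\delta$ and small $x$, the Baker-Campbell-Hausdorff formula gives $w_y(\exp y\exp x)=w(x+O(\delta|x|))$. Let $h_t$ be the heat kernel of $G$. Substitute $x=\sqrt t\,x'$ and use (\ref{MP}) and dominated convergence. This shows that $w_y(\exp(y)\,\cdot)-h_t/\|h_t\|_p$ tends to zero in $\cL^p(G)$ as $\delta\to0$, uniformly in $y$. By (\ref{HY}) and Lemma \ref{HEAT}, $\|\wh{w_y}\|_q\le b$ for small $\delta$.

Write $f_y=f(\exp y)w_y+(f-f(\exp y))w_y$ and apply (\ref{HY}) to the second term. The Jacobian of $\exp$ is $1+O(\delta)$ here, and $w$ is supported in $\{|x|<\delta'\}$. Hence
\begin{align*}
\left(\int\|\wh{f_y}\|_q^p\,dy\right)^{1/p}\le b(1+C\delta)\|f\|_p+C\delta^{7/5}\|\nabla f\|_p.
\end{align*}
Together with (\ref{STEP}), this gives (\ref{IND}) for $j=0$ if $\delta_0$ is small.

\textit{Step 3: Induction.} Assume (\ref{IND}) for $j$, and apply it to each $f_y$ with radius $\delta'$. By (\ref{STEP}), Minkowski's inequality and (\ref{PIECES}),
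\begin{align*}
\|\wh f\|_q\le(1+C\delta^{1/2})\left[\left(b(1+\delta^{7/25})+C\delta^{1/4}\right)\|f\|_p+2^{-j}\delta^{7/4}\|\nabla f\|_p\right],
\end{align*}
where $C$ does not depend on $j$. The exponents $1/2$, $7/25$ and $1/4$ exceed $1/5$, and $7/4$ exceeds $5/4$. So (\ref{IND}) holds for $j+1$, provided $\delta_0$ is below a threshold independent of $j$.
\end{proof}

We next show that spreading a function along a subgroup removes at most one factor $B_p$ for each dimension of the subgroup. The proof interpolates between an $\cL^2$ bound and an $\cL^1$ bound for a continuous family of operators, as in \cite{MK}. To keep the constant sharp, we let the family depend on the interpolation parameter.

\begin{theorem}\label{COSET}
Let $H_1,\dots,H_l$ be closed connected subgroups of $G$ of dimension at most $k$. Let $E_i\subseteq x_iH_i$, $1\le i\le l$, be pairwise disjoint compact sets. For every $\varepsilon>0$ there is an open set $V\supseteq\bigcup_iE_i$ such that
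\begin{align*}
\|\wh f\|_q\le(B_p^{n-k}+\varepsilon)\|f\|_p
\end{align*}
for all $f\in\cL^p(G)$ vanishing outside $V$.
\end{theorem}
\begin{proof}
Let $0<\eta<B_p^k$. Choose $r>0$ so that the sets $E_iU_{2r}$ are pairwise disjoint and Theorem \ref{LOCAL} gives the constant $B_p^n+\eta$ on balls of radius $r$. Let $\chi$ be a continuous positive definite function supported in $U_r$ with $\chi(e)=1$. Then $\|\chi\|_A=1$ and $|\chi|\le1$.

Fix $i$. By Frobenius reciprocity, each $\sigma\in\wh{H_i}$ occurs in the restriction of a unitary representation of $G$. Compressing that representation to a copy of $\sigma$ gives a matrix function $\widetilde\sigma$ on $G$ which extends $\sigma$ and satisfies
\begin{align*}
\widetilde\sigma(hx)=\sigma(h)\widetilde\sigma(x)\quad(h\in H_i,\ x\in G),\qquad\|\widetilde\sigma(x)\|\le1,\qquad\|\tr\widetilde\sigma\|_A\le d_\sigma.
\end{align*}
Let $\lambda_\sigma$ denote the Laplace eigenvalues of $H_i$. For $t>0$, put
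\begin{align*}
Z_i\coloneqq\sum_{\sigma\in\wh{H_i}}d_\sigma^2e^{-pt\lambda_\sigma},\qquad
\psi_i^z\coloneqq Z_i^{-(1+z)/2}\,\chi\sum_{\sigma\in\wh{H_i}}d_\sigma e^{-pt(1+z)\lambda_\sigma/2}\tr\widetilde\sigma.
\end{align*}
On the strip $0\le\operatorname{Re}z\le1$, this is a bounded analytic family in $A(G)$. If $\operatorname{Re}z=1$, then $\|\psi_i^z\|_A\le1$. If $\operatorname{Re}z=0$, then Schur orthogonality gives
\begin{align}\label{BESSEL}
\int_{H_i}|\psi_i^z(h^{-1}x)|^2\,dh\le Z_i^{-1}\sum_\sigma d_\sigma e^{-pt\lambda_\sigma}\tr|\widetilde\sigma(x)|^2\le1,\qquad\forall x\in G.
\end{align}

Let $\Omega_i\coloneqq x_iH_i\cap E_iU_r$ carry the restriction of the translated Haar probability measure of $H_i$, and let $\Omega\coloneqq\bigcup_i\Omega_i$. For $u\in\Omega_i$ put $\Psi_u^z(x)\coloneqq\psi_i^z(u^{-1}x)$. This function is supported in $uU_r\subseteq E_iU_{2r}$. By disjointness and (\ref{BESSEL}), $\int_\Omega|\Psi_u^z(x)|^2\,du\le1$ for all $x$ when $\operatorname{Re}z=0$. For a family $F=\{F_u\}_{u\in\Omega}$ of functions on $G$, define $T_zF\coloneqq\int_\Omega\Psi_u^zF_u\,du$. The Cauchy-Schwarz inequality and (\ref{MULT}) give
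\begin{align*}
\|\wh{T_zF}\|_2^2\le\int_\Omega\|\wh{F_u}\|_2^2\,du\quad(\operatorname{Re}z=0),\qquad
\|\wh{T_zF}\|_\infty\le\int_\Omega\|\wh{F_u}\|_\infty\,du\quad(\operatorname{Re}z=1).
\end{align*}
By Theorem \ref{ST} with $\theta\coloneqq2/p-1$, and by density,
\begin{align}\label{SYN}
\|\wh{T_\theta F}\|_q\le\left(\int_\Omega\|\wh{F_u}\|_q^p\,du\right)^{1/p},\qquad\forall F\in\cL^p(\Omega,\cL^p(G)).
\end{align}

The function $R(x)\coloneqq\int_\Omega|\Psi_u^\theta(x)|^q\,du$ is continuous, and on $E_i$ it equals $\int_{H_i}|\psi_i^\theta|^q$. On $H_i$ we have $\psi_i^\theta=\chi h_t/\|\wh h_t\|_p$, where $h_t$ is the heat kernel of $H_i$. By Lemma \ref{HEAT} for the group $H_i$, the value of $R^{1/q}$ on $E_i$ tends to $B_p^{\dim H_i}\ge B_p^k$ as $t\to0$. (If $H_i$ is trivial, this value is $1$.) So for small $t$, the open set $V\coloneqq\{R^{1/q}>B_p^k-\eta\}$ contains every $E_i$.

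Given $f$ vanishing outside $V$, put $F_u\coloneqq fR^{-1}|\Psi_u^\theta|^{q-2}\overline{\Psi_u^\theta}$ on $V$ and $F_u\coloneqq0$ elsewhere. Then $T_\theta F=f$, and each $F_u$ is supported in a ball of radius $r$. By (\ref{SYN}) and the choice of $r$,
\begin{align*}
\|\wh f\|_q\le(B_p^n+\eta)\left(\int_\Omega\|F_u\|_p^p\,du\right)^{1/p}=(B_p^n+\eta)\|fR^{-1/q}\|_p\le\frac{B_p^n+\eta}{B_p^k-\eta}\|f\|_p.
\end{align*}
It remains to take $\eta$ small.
\end{proof}

\section{High-Frequency Hausdorff-Young Inequality}
In the rest of the paper, $G$ is also semisimple. By Weyl's dimension formula, only finitely many $\pi$ have $d_\pi\le N$. We write
\begin{align*}
\|\wh f\|_{q,N}\coloneqq\Big(\sum_{d_\pi>N}d_\pi\tr|\wh f(\pi)|^q\Big)^{1/q}.
\end{align*}
As in Gowers' work on quasirandom groups \cite{GOWERS}, we use the following consequence of the Plancherel formula:
\begin{align}\label{QR}
\|\wh f(\pi)\|^2\le\|f\|_2^2/d_\pi.
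\end{align}

\begin{definition}\cite{TAO}
A compact set $\Lambda\subseteq G$ is an \textbf{$M$-approximate subgroup} if $e\in\Lambda=\Lambda^{-1}$ and $\Lambda^2$ is covered by at most $M$ left translates of $\Lambda$.
\end{definition}

\begin{theorem}\cite[Theorems 4.6 and 5.2]{TAO} (\textbf{Balog-Szemer\'edi-Gowers-Tao Theorem})\label{BSG}
For every $c>0$ there is $M$ with the following property. If $A\subseteq G$ has positive measure and $\|1_A*1_{A^{-1}}\|_2^2\ge c|A|^3$, then there are an $M$-approximate subgroup $\Lambda$ and $x\in G$ such that $|\Lambda|\le M|A|$ and $|A\cap x\Lambda|\ge|A|/M$.
\end{theorem}

Tao states this for open sets. The form above follows by outer regularity, and because the closure of an open approximate subgroup lies in its square.

The next lemma is a qualitative form of Machado's inverse theorem \cite[Theorem 1.4]{MACHADO}. We give a short proof, whose first step is also used in \cite{MACHADO}.

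\begin{lemma}\label{APP}
Let $\Lambda_j$ be $M$-approximate subgroups with $|\Lambda_j|\to0$ which converge in the Hausdorff distance to a compact set $\Lambda$. Then $\Lambda$ is covered by finitely many left cosets of a proper closed connected subgroup.
\end{lemma}
\begin{proof}
By compactness, $\Lambda$ is an $M$-approximate subgroup. So $\Lambda^4$ is covered by finitely many left translates of $\Lambda$. Those which contain $e$ lie in $\Lambda^2$, and the others miss some ball $U_r$. Hence $\Lambda^4\cap U_r\subseteq\Lambda^2$. Thus $\Lambda^2\cap U_r$ is closed in $U_r$, and it contains $xy^{-1}$ whenever it contains $x,y$ and $xy^{-1}\in U_r$. By the local form of Cartan's closed subgroup theorem \cite[Chapter III, \S8, no.~2]{BOURBAKI}, such a set is a local Lie subgroup. That is, near $e$ it coincides with the exponential of a neighbourhood of $0$ in a subalgebra $\mathfrak h$.

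Suppose first that $\mathfrak h\ne\mathfrak g$. Let $H$ be the closure of the connected subgroup with Lie algebra $\mathfrak h$. If $H=G$, then $\mathfrak h$ is an ideal. But the connected subgroup of an ideal is closed in a compact semisimple group. So $H\ne G$. For $y\in\Lambda$, all points of $\Lambda$ near $y$ lie in $yH$. The lemma follows by compactness.

It remains to exclude $\mathfrak h=\mathfrak g$. In that case $\Lambda^L=G$ for some $L$. Let $0<\kappa<1$. Balls about $e$ are conjugation invariant, and $U_{2\delta}$ is covered by boundedly many translates of $U_\delta$. Therefore $|\Lambda_jU_{2\delta}|\le C|\Lambda_jU_\delta|$. Also $|\Lambda_jU_\delta|\to|\Lambda_j|$ as $\delta\to0$. So for large $j$ there is $\delta_j$ such that $D_j\coloneqq\Lambda_jU_{\delta_j}$ has $\kappa\le|D_j|\le C\kappa$. The sets $Y_j\coloneqq\Lambda_j^LD_j$ satisfy
\begin{align}\label{SMALL}
|Y_j^2|\le|\Lambda_j^{2L+2}U_{2\delta_j}|\le CM^{2L+1}\kappa,
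\end{align}
with $C$ depending only on $G$.

Along a subsequence, $1_{D_j}\to\phi$ and $1_{Y_j}\to\psi$ weakly in $\cL^2(G)$. Every $g\in G$ is a limit of elements $g_j\in\Lambda_j^L$, and $Y_j\supseteq g_jD_j$. Hence $\psi\ge\phi(g^{-1}\cdot)$ almost everywhere. Averaging over $g$ gives $\psi\ge\kappa$. Each Fourier coefficient of $1_{Y_j}*1_{Y_j}$ converges to that of $\psi*\psi$. By (\ref{QR}), the representations with $d_\pi>N$ contribute at most $1/N$ to $\|1_{Y_j}*1_{Y_j}\|_2^2$. Therefore $1_{Y_j}*1_{Y_j}\to\psi*\psi$ in norm. The limit is at least $\kappa^2$, while $1_{Y_j}*1_{Y_j}$ vanishes outside $Y_j^2$. So $|Y_j^2|\to1$, which contradicts (\ref{SMALL}) for small $\kappa$.
\end{proof}

By a \textbf{proper coset} we mean a left coset of a proper closed connected subgroup.

\begin{proposition}\label{DECAY}
Let $\|f_j\|_p\le1$ and $N_j\to\infty$. Suppose that the measures $|f_j|^p\,dx$ converge weakly to a measure $\nu$ which vanishes on every proper coset. Then $\|\wh{f_j}\|_{q,N_j}\to0$.
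\end{proposition}
\begin{proof}
Otherwise we may assume that $\|\wh{f_j}\|_{q,N_j}\ge c_0>0$ for all $j$. Constants below may depend on $c_0$ but not on $j$. Real interpolation between $\cL^1\to\ell^\infty$ and $\cL^2\to\ell^2$ \cite{BL,PX} gives the Lorentz space inequality
\begin{align*}
\|\wh f\|_q\le C\|f\|_{\cL^{p,q}}\le C\Big(\sum_{l\in\mathbb Z}\|f^{(l)}\|_p^q\Big)^{1/q},\qquad f^{(l)}\coloneqq f\,1_{\{2^{l-1}<|f|\le2^l\}}.
\end{align*}
The levels of $f_j$ with $\|f_j^{(l)}\|_p\le\eta$ therefore contribute at most $C\eta^{1-p/q}$ in total, which is below $c_0/2$ for a fixed small $\eta$. There are at most $\eta^{-p}$ other levels, so one of them has $\|(f_j^{(l)})^\wedge\|_{q,N_j}\ge c$. By (\ref{HY}), $c\le\|f_j^{(l)}\|_p\le1$. Let $A_j$ be this level set and $b_j\coloneqq2^{-l}f_j^{(l)}$. Then
\begin{align}\label{LEVEL}
|b_j|\le1_{A_j},\qquad\|\wh{b_j}\|_{q,N_j}^q\ge c|A_j|^{q-1},\qquad|f_j|^p\ge c/|A_j|\text{ on }A_j.
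\end{align}
By (\ref{QR}), $\|\wh{b_j}\|_{q,N_j}^q\le(|A_j|/N_j)^{(q-2)/2}|A_j|$. Hence $|A_j|\le C/N_j\to0$.

The quantity $\|\wh{b_j}\|_r|A_j|^{1/r-1}$ is log-convex in $1/r$. It is at most $1$ for $r=2$ and $r=\infty$, and at least $c$ for $r=q$. So it is bounded below for $r=4$. With $b_j^*(x)\coloneqq\overline{b_j(x^{-1})}$, we get
\begin{align*}
c|A_j|^3\le\|\wh{b_j}\|_4^4=\|b_j*b_j^*\|_2^2\le\|1_{A_j}*1_{A_j^{-1}}\|_2^2.
\end{align*}
By Theorem \ref{BSG} and (\ref{LEVEL}), there are $M$-approximate subgroups $\Lambda_j$ and points $x_j$ with $|\Lambda_j|\to0$ and $\int_{x_j\Lambda_j}|f_j|^p\ge c$. Along a subsequence $x_j\to x$ and $\Lambda_j\to\Lambda$, and then $\nu(x\Lambda)\ge c$. By Lemma \ref{APP}, some proper coset has positive $\nu$-measure, a contradiction.
\end{proof}

For a proper closed connected subgroup $K$ of $G$, possibly trivial, we regard functions on $G/K$ as right $K$-invariant functions on $G$. Put
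\begin{align*}
m(G,K)\coloneqq\min\{\dim G/H:H\text{ is a closed subgroup},\ K\subseteq H\subsetneq G\}.
\end{align*}

\begin{theorem}(\textbf{High-Frequency Hausdorff-Young Inequality})\label{ESS}
Let $G$ be a compact connected semisimple Lie group, $K$ a proper closed connected subgroup, $m\coloneqq m(G,K)$ and $1<p<2$. Then
\begin{align*}
\lim_{N\to\infty}\ \sup_{0\ne f\in\cL^p(G/K)}\frac{\|\wh f\|_{q,N}}{\|f\|_p}=B_p^m
=\lim_{\delta\to0}\ \sup_{\substack{0\ne f\in\cL^p(G/K)\\|\{f\ne0\}|\le\delta}}\frac{\|\wh f\|_q}{\|f\|_p}.
\end{align*}
In particular, the distance of the Fourier transform $\cL^p(G/K)\to\ell^q(\wh G)$ from the compact operators is $B_p^m$.
\end{theorem}
\begin{proof}
Both limits exist by monotonicity. Choose $H\supseteq K$ with $\dim G/H=m$, and let $h_t$ be the heat kernel of $G/H$. We have $\|\wh h_t\|_\infty\le1$. So by Lemma \ref{HEAT}, the functions $h_t$ show that the first limit is at least $B_p^m$. Their truncations to $U_rH$ do the same for the second.

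Let $\alpha$ be the first limit. Choose $N_j\to\infty$ and $f_j\in\cL^p(G/K)$ with $\|f_j\|_p=1$ and $\|\wh{f_j}\|_{q,N_j}\to\alpha$. We may assume that $|f_j|^p\,dx$ converges weakly to a right $K$-invariant probability measure $\mu$. Among the countable unions of proper cosets, choose one of largest $\mu$-measure, say $\Sigma=\bigcup_ix_iH_i$, and discard its null cosets. Then $\mu|_{G\setminus\Sigma}$ vanishes on every proper coset. For each $i$,
\begin{align*}
0<\mu(x_iH_i)=\int_G\int_K1_{x_iH_i}(yk)\,dk\,d\mu(y).
\end{align*}
So a coset of $K\cap H_i$ has positive measure in $K$. As $K$ is connected, $K\subseteq H_i$, and hence $\dim H_i\le n-m$.

Let $l\ge1$. By inner regularity, there is a finite disjoint union $E^l$ of compact subsets of the cosets $x_iH_i$ with $\mu(\Sigma\setminus E^l)<1/l$. By Theorem \ref{COSET}, there is a continuous function $0\le\chi_l\le1$, equal to $1$ on $E^l$, such that
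\begin{align*}
\|\wh{\chi_lf_j}\|_q\le B_p^m+1/l,\qquad\forall j.
\end{align*}
As $j\to\infty$, the measures $|(1-\chi_l)f_j|^p\,dx$ converge to $(1-\chi_l)^p\mu\le\mu|_{G\setminus\Sigma}+\mu|_{\Sigma\setminus E^l}$. Fix a metric for weak convergence, and choose $j(l)\ge l$ for which the distance to this limit is below $1/l$. Put $g_l\coloneqq(1-\chi_l)f_{j(l)}$. Along a subsequence, $|g_l|^p\,dx$ converges to a measure $\nu\le\mu|_{G\setminus\Sigma}$. Proposition \ref{DECAY} gives $\|\wh{g_l}\|_{q,N_{j(l)}}\to0$ along that subsequence. By the triangle inequality, $\alpha\le B_p^m$.

If $|\{f\ne0\}|\le\delta$, then $\|\wh f\|_\infty\le\delta^{1/q}\|f\|_p$, so $\|\wh f\|_q\le\|\wh f\|_{q,N}+C_N\delta^{1/q}\|f\|_p$. Thus the second limit is at most the first. Finally, the projections of $\ell^q(\wh G)$ onto $\{d_\pi>N\}$ are contractions with finite dimensional kernels, and they tend strongly to zero. So the first limit is the distance from the compact operators.
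\end{proof}

\section{High-Frequency Entropic Uncertainty Principle}
We can now prove the main theorem.

\begin{theorem}(\textbf{Sharp High-Frequency Entropic Uncertainty Principle})\label{MAIN}
Let $G$ be a compact connected semisimple Lie group, $K$ a proper closed connected subgroup and $m\coloneqq m(G,K)$. For every $\varepsilon>0$ there are $N$ and $\delta>0$ such that
\begin{align*}
S(f)+\wh S(f)\ge m\log\frac e2-\varepsilon
\end{align*}
for every unit vector $f\in\cL^2(G/K)$ with $\wh S(f)<\infty$ and $\sum_{d_\pi\le N}\varrho_\pi(f)\le\delta$. Moreover, there is a weakly null sequence of smooth unit vectors in $\cL^2(G/K)$ along which $S+\wh S$ tends to $m\log(e/2)$.
\end{theorem}
\begin{proof}
The last assertion follows from Lemma \ref{HEAT}, with $H\supseteq K$ of codimension $m$.

Put $\tau\coloneqq1/p-1/2$. Since $-\tau^{-1}\log B_p\to\log(e/2)$ as $p\to2$, we can fix $p$ such that
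\begin{align}\label{CHOICE}
-\tau^{-1}\log B_p^m>m\log\frac e2-\frac\varepsilon2.
\end{align}
Let $0<\eta<1$. By Theorem \ref{ESS}, there is $N$ such that $\|\wh f\|_{q,N}\le(B_p^m+\eta)\|f\|_p$ on $\cL^p(G/K)$. Define $v_\pi\coloneqq\eta$ if $d_\pi\le N$, and $v_\pi\coloneqq(B_p^m+\eta)^{-1}$ otherwise. By (\ref{HY}), $\|v\wh f\|_q\le(1+\eta)\|f\|_p$. Apply Theorem \ref{ST} on $G/K$ to the maps $f\mapsto v^z\wh f$, which are isometric on $\cL^2$ when $\operatorname{Re}z=0$. We obtain
\begin{align*}
\log\|v^\theta\wh f\|_{q_\theta}\le\theta\log(1+\eta)+\log\|f\|_{p_\theta},\qquad\frac1{p_\theta}=\frac12+\theta\tau,\quad\frac1{q_\theta}=\frac12-\theta\tau.
\end{align*}
Let $\|f\|_2=1$ and $\wh S(f)<\infty$. Both sides vanish at $\theta=0$, so we may compare their right derivatives there. The singular values of $\wh f(\pi)$ are at most $1$. By dominated convergence, the left side has the finite derivative $\sum_\pi\varrho_\pi(f)\log v_\pi-\tau\wh S(f)$. By convexity of $r\mapsto|f|^r$ and monotone convergence, the right side has derivative $\log(1+\eta)+\tau S(f)$. Hence $S(f)$ is finite, and with $a\coloneqq\sum_{d_\pi\le N}\varrho_\pi(f)$,
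\begin{align*}
\tau\left(S(f)+\wh S(f)\right)\ge-(1-a)\log(B_p^m+\eta)+a\log\eta-\log(1+\eta).
\end{align*}
By (\ref{CHOICE}), the theorem follows on taking first $\eta$ and then $\delta$ small.
\end{proof}

Our first application is to the Peter-Weyl basis, the measurement used in \cite{KP,MK}. The maximum of $\log d_\pi$ in Theorem \ref{KPG} is replaced by its mean, and a positive gain appears.

\begin{corollary}\label{PW}
Let $G$ be a nontrivial compact connected semisimple Lie group, and let $m$ be the least codimension of a proper closed subgroup. Let $\{f_j\}$ be a weakly null sequence of unit vectors in $\cL^2(G)$ for which $S_{PW}(f_j)$ and $\sum_\pi\varrho_\pi(f_j)\log d_\pi$ are finite. Then
\begin{align*}
\liminf_{j\to\infty}\Big(S(f_j)+S_{PW}(f_j)+\sum_{\pi\in\wh G}\varrho_\pi(f_j)\log d_\pi\Big)\ge m\log\frac e2.
\end{align*}
This holds for every choice of orthonormal bases in the representation spaces, and the constant is optimal for a suitable choice.
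\end{corollary}
\begin{proof}
Put $R_\pi\coloneqq d_\pi|\wh f(\pi)|^2$. Then $\wh S(f)=-\sum_\pi\tr(R_\pi\log R_\pi)+\sum_\pi\varrho_\pi(f)\log d_\pi$. The entropy of a positive matrix is at most that of its diagonal. Each diagonal entry of $R_\pi$ is a sum of squared moduli of Peter-Weyl coefficients, and splitting it into these terms does not decrease the entropy. Hence
\begin{align*}
\wh S(f)\le S_{PW}(f)+\sum_\pi\varrho_\pi(f)\log d_\pi,
\end{align*}
with equality if every $\wh f(\pi)$ is diagonal. Now apply Theorem \ref{MAIN}. For optimality, take $H$ of codimension $m$, choose bases which diagonalize the projections $P_\pi$, and use Lemma \ref{HEAT}.
\end{proof}

The second application is to position and total angular momentum on a sphere. The lower bound $0$ for this pair is a case of Rumin's inequality \cite{RUMIN}.

\begin{corollary}\label{SPH}
Let $d\ge2$, and give $\mathbb S^d$ its uniform probability measure. Let $Q_l$ be the projection onto the spherical harmonics of degree $l$, and let $d_l$ be its rank. For every weakly null sequence of smooth unit vectors $f_j\in\cL^2(\mathbb S^d)$,
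\begin{align*}
\liminf_{j\to\infty}\left(-\int_{\mathbb S^d}|f_j|^2\log|f_j|^2-\sum_{l=0}^\infty\|Q_lf_j\|_2^2\log\frac{\|Q_lf_j\|_2^2}{d_l}\right)\ge d\log\frac e2,
\end{align*}
and the constant is optimal.
\end{corollary}
\begin{proof}
Take $G=SO(d+1)$ and $K=SO(d)$. Since $K$ acts irreducibly on the real tangent space of the sphere, its Lie algebra is maximal in $\mathfrak g$, and $m(G,K)=d$. The space of $K$-fixed vectors of each $\pi$ has dimension at most one, so each $\wh{f_j}(\pi)$ has rank at most one. The expression in brackets is therefore $S(f_j)+\wh S(f_j)$, and Theorem \ref{MAIN} applies.
\end{proof}

The proofs of Theorems \ref{ESS} and \ref{MAIN} use compactness and give no explicit values of $N$ and $\delta$. They also use semisimplicity, whereas Theorems \ref{LOCAL} and \ref{COSET} hold for all compact connected Lie groups. Corollary \ref{PW} fails if the centre has positive dimension, since distinct characters then form a weakly null sequence on which all three terms vanish.

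\end{document}
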